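\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\vec}{\mathbf}

\title{A Short Proof of Rate Independence for\\ Non-competitive Chemical Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chemical reaction networks (CRNs) are easier to engineer when their outcome does not depend on how fast each reaction runs.
Vasic, Chalk, Luchsinger, Khurshid and Soloveichik showed that if a non-competitive CRN can reach a static state along line segments, then it converges to that state under mass action or any other fair rate law, even after being moved to an arbitrary reachable state.
Their proof takes seven lemmas, one of which is an imported theorem converting mass-action trajectories and their limits into line-segment paths.
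We give a self-contained proof in under a page that needs no such conversion.
One minimum-ratio argument shows that the flux leading to the static state bounds every flux that keeps concentrations nonnegative and avoids reactions blocked by an absent siphon.
The bound applies directly to the integrated reaction rates, and monotone convergence finishes the proof.
\end{abstract}

\begin{quote}\small
\textbf{Significance Statement.}
Reactions in a test tube all run at once, but a non-competitive network can be verified as if they ran one at a time.
This principle underlies the correctness of rate-independent chemical implementations of neural networks.
We derive it from a linear identity and the familiar fact that species which can only be made from one another never appear if they are all missing at the start.
\end{quote}

\noindent
A molecular programmer has exact control over what a reaction consumes and produces, but only rough control over its speed.
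It is therefore attractive to compute with chemical reaction networks (CRNs) whose final state is fixed by stoichiometry~\cite{cds,cdrs}.
To rely on such a network, one needs a way to find that state without solving nonlinear differential equations.

Vasic et al.~\cite{vasic} supplied one for \emph{non-competitive} CRNs, in which no reaction depletes a reactant of another.
Their main theorem says that it is enough to exhibit a single schedule of reactions ending in a state where nothing more can happen.
The actual kinetics then converges to that state.
The network may contain cycles, catalysts and autocatalysts, and it need not conserve mass.
They use the theorem to verify their compilation of ReLU neural networks into chemistry.

In the first part of this paper we recall the model and state the theorem.
In the second part we describe the idea of a simpler proof, which is to record how much of each reaction has occurred and to forget the order.
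The complete proof is SI Appendix~\ref{sec:proof}.
The only outside facts it uses are the textbook existence and uniqueness theorems for ordinary differential equations.

\section{Chemical Reaction Networks}\label{sec:crn}

A CRN has a finite set $\Lambda$ of \emph{species} and finitely many \emph{reactions}, each turning a multiset of \emph{reactants} into a multiset of \emph{products}.
The entry $\vec M_{S,R}$ of the \emph{stoichiometry matrix} is the net amount of species $S$ made by one unit of reaction $R$.
We say that $R$ \emph{changes} $S$ if $\vec M_{S,R}\ne0$, and \emph{decreases} $S$ if $\vec M_{S,R}<0$.
Inequalities between vectors are coordinatewise.

A \emph{state} is a vector $\vec x\in\mathbb R_{\ge0}^\Lambda$ of concentrations.
A species, or a set of species, is \emph{absent} from $\vec x$ if $\vec x$ vanishes on it.
A reaction is \emph{applicable} at $\vec x$ if none of its reactants is absent, and $\vec x$ is \emph{static} if no reaction is applicable there.
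A \emph{flux vector} $\vec u$ assigns a nonnegative real number to each reaction.
It \emph{uses} $R$ if $\vec u(R)>0$, and it is applicable at $\vec x$ if every reaction it uses is.

A \emph{segment} $\vec x\to^1_{\vec u}\vec y$ joins two states with $\vec y=\vec x+\vec M\vec u$, where $\vec u$ is applicable at $\vec x$.
We write $\vec x\to\vec y$, and call $\vec y$ \emph{reachable} from $\vec x$, if a finite path of segments leads from $\vec x$ to $\vec y$~\cite{cds}.
The \emph{total flux} of the path is the sum of its flux vectors.

A \emph{rate law} is a continuous map $\rho$ that assigns to each state $\vec x$ a flux vector $\rho(\vec x)$ applicable at $\vec x$.
Its entry $\rho_R(\vec x)$ is the rate of $R$.
Under \emph{mass action}, $\rho_R(\vec x)$ is a positive rate constant times the product, with multiplicity, of the concentrations of the reactants of $R$.
A \emph{trajectory} is a state-valued solution of
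\[
\dot{\vec x}(t)=\vec M\rho(\vec x(t))
\]
on a maximal interval $[0,T)$, where $0<T\le\infty$.
At least one trajectory starts from every state.\footnote{Extend $\rho$ to $\mathbb R^\Lambda$ by replacing negative coordinates of its argument with $0$, and apply Peano's existence theorem. Wherever $\vec x(S)<0$, all reactions that decrease $S$ have rate zero, so no coordinate can become negative.}

\section{Convergence by Stoichiometry}

\subsection{Non-competitive CRNs}

The two definitions and the theorem in this subsection are due to Vasic et al.~\cite{vasic}.

\begin{definition}
\emph{Non-competitive CRNs.}
A CRN is \emph{non-competitive} if, whenever a reaction decreases a species, no other reaction has that species as a reactant. Equivalently,
\begin{equation}\label{eq:nc}
S\text{ is a reactant of }R\quad\Longrightarrow\quad \vec M_{S,R'}\ge0\ \text{ for all }R'\ne R.
\end{equation}
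\end{definition}

\begin{definition}\label{def:fair}
\emph{Fair rate laws.}
A rate law is \emph{fair} if (i) every applicable reaction has positive rate, and (ii) $\vec x(s)\to\vec x(t)$ for every trajectory and all times $s\le t$.
\end{definition}

\begin{theorem}\label{thm:main}
In a non-competitive CRN, let $\vec a\to\vec b$ with $\vec b$ static, and let $\vec a\to\vec a'$.
Under mass action with any rate constants, and under any fair rate law, every trajectory starting at $\vec a'$ exists for all time and converges to $\vec b$.
\end{theorem}

Mass action plainly satisfies (i).
That it satisfies (ii) is a theorem of~\cite{cds,cdrs}, which we do not use.
The term ``rate law'' is left informal in~\cite{vasic}, and Section~\ref{sec:crn} gives it the usual meaning.
This choice costs no generality: SI Appendix~\ref{sec:general} covers time-dependent and discontinuous rates under the assumptions that the original proof makes.

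\subsection{Feasible flux}

Fix the initial state $\vec a$.
The flux accumulated along a path and the flux accumulated along a trajectory share two properties, and the proof needs no others.

\begin{definition}\label{def:feasible}
\emph{Feasible flux.}
A set $Z$ of species is a \emph{siphon} if every reaction that changes a species of $Z$ has a reactant in $Z$.
A reaction is \emph{blocked} if it has a reactant in some siphon absent from $\vec a$.
A flux vector $\vec w$ is \emph{feasible} if $\vec a+\vec M\vec w\ge\vec 0$ and $\vec w$ uses no blocked reaction.
\end{definition}

The central claim (Lemma~\ref{lem:bound}) is that a flux $\vec u$ leading to a static state is an upper bound on every feasible flux $\vec w$.
If it were not, we could shrink $\vec w$ until it just fits under $\vec u$.
The reactions on which the two vectors then agree turn out to be blocked, although $\vec w$ uses one of them.
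Given the claim, the flux of a trajectory is nondecreasing and bounded, so it has a limit.
That limit also leads to a static state, so it is itself an upper bound and must equal $\vec u$.

As an illustration, take the cyclic CRN
\[
2X\longrightarrow W+Y,\qquad 2W\longrightarrow X
\]
of~\cite[Fig.~4]{vasic}, starting with $10$ units of $X$ and nothing else.
Neither reaction is blocked.
The feasible fluxes form the triangle with vertices $(0,0)$, $(5,0)$ and $(20/3,10/3)$.
The last vertex bounds the whole triangle and leads to the static state with $20/3$ units of $Y$.
The rates only determine the curve along which the flux climbs to this vertex.

Blocked reactions do have to be excluded.
For $X\longrightarrow2X$, the state $\vec a=\vec 0$ is static, yet $\vec a+\vec M\vec w\ge\vec 0$ for every flux vector $\vec w$.

\section{Related Work}

The proof of Vasic et al.~\cite{vasic} is the only earlier proof of the full theorem that we know of; we refer to its arXiv version.
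It compares two line-segment paths at the first moment when one overtakes the other (their Lemma~1).
To bring mass action within reach of this comparison, it imports the theorem that mass-action states, including limits, are reachable by segments (Lemma~2, from~\cite{cds}; see~\cite{cdrs} for a full treatment).
It then excludes nonconvergence and dynamic equilibria by building paths of infinite flux (Lemmas~3 and~4), identifies the limit (Lemmas~5 and~6), and transfers the result to $\vec a'$ (Lemma~7).
Our comparison does not mention time, so it applies to a trajectory as it stands.
The imported theorem and the infinite paths are not needed, and $\vec a'$ contributes only a constant of integration.

Other work treats networks without cycles.
Vasic, Soloveichik and Khurshid~\cite{exposed} consider feed-forward non-competitive CRNs.
Degrand, Fages and Soliman~\cite{degrand} consider synthesis-free, loop-free and fork-free CRNs.
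As we do, they deduce convergence from the fact that integrated rates are monotone and bounded, but their argument relies on a topological order of the network.

Several of our ingredients are classical.
Lemma~\ref{lem:siphon} is the known fact that absent siphons stay absent.
It comes from Petri net theory and was developed for reaction kinetics by Angeli, De Leenheer and Sontag~\cite{angeli}.
The argument by uniqueness of solutions also appears in~\cite[Appendix~A]{cdrs}, where it is one step toward the reachability theorem.
Describing continuous reachability by a linear equation together with conditions on which reactions can fire is standard for continuous Petri nets~\cite{fraca}.

Lemma~\ref{lem:bound} is a form of the \emph{least action principle} of sandpiles and abelian networks~\cite{diaconis,fey,bond}, and the device of applying it in both directions is taken from that theory.
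Faul et al.~\cite{faul} relate discrete non-competitive CRNs to abelian networks.
Extremal elements of polyhedra with the sign pattern~\eqref{eq:nc} were studied by Cottle and Veinott~\cite{cottle}, and scaling one vector until it touches another is a standard step in Perron--Frobenius theory.
What we add is the observation that here the touching coordinates yield an absent siphon, so that paths and trajectories can be handled by the same algebraic argument.

\section{Conclusion}

A non-competitive CRN that can reach a static state has a greatest feasible flux, and its kinetics cannot stop short of that flux.
This accounts both for independence of rates and for robustness to perturbation.
Non-competition enters the argument once, to fix the signs in one equation.

The proof also lightens the task of verification.
It uses the path $\vec a\to\vec b$ only to obtain a feasible $\vec u$ with $\vec b=\vec a+\vec M\vec u$.
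For a network with loops, one can therefore solve for $\vec u$ and check that it is feasible, without dividing it into applicable segments.

\section*{Supplementary Information Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The words ``blocked'' and ``feasible'' (Definition~\ref{def:feasible}) always refer to the state $\vec a$.
We first check that blocked reactions never run.

\begin{lemma}\label{lem:siphon}
Let $\vec a\to\vec a'$.
No blocked reaction is applicable at $\vec a'$, or anywhere on a trajectory from $\vec a'$ under mass action or a fair rate law.
\end{lemma}

\begin{proof}
Let $Z$ be a siphon absent from $\vec a$, and let $L\subseteq\mathbb R^\Lambda$ be the subspace of vectors vanishing on $Z$.
We must show that the states in question lie in $L$.
At a state in $L$, no reaction that changes a species of $Z$ is applicable, so a segment that starts in $L$ ends in $L$.
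Thus every state reachable from $\vec a$ lies in $L$.
This covers $\vec a'$ and, by (ii), fair trajectories.
Under mass action, the rate monomials of those same reactions vanish on $L$, so the polynomial vector field $\vec M\rho$ maps $L$ into $L$.
The differential equation can therefore be solved within $L$, and by uniqueness of solutions the trajectory stays there.
\end{proof}

The second lemma is pure linear algebra.

\begin{lemma}\label{lem:bound}
In a non-competitive CRN, let $\vec u$ be a flux vector such that $\vec a+\vec M\vec u$ is a static state.
Then $\vec w\le\vec u$ for every feasible $\vec w$.
\end{lemma}

\begin{proof}
Suppose $\vec w\not\le\vec u$.
Then $\lambda=\min\{\vec u(R)/\vec w(R):\vec w(R)>0\}$ lies in $[0,1)$, and $\vec d=\vec u-\lambda\vec w\ge\vec 0$.
Call $R$ \emph{tight} if $\vec d(R)=0$.
A reaction attaining the minimum is tight and is used by $\vec w$.

For each tight $R$, choose a reactant $S_R$ absent from the static state
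\[
\vec a+\vec M\vec u=(1-\lambda)\,\vec a+\lambda\,(\vec a+\vec M\vec w)+\vec M\vec d .
\]
Coordinate $S_R$ of this identity reads
\[
0=(1-\lambda)\,\vec a(S_R)+\lambda\,(\vec a+\vec M\vec w)(S_R)+\sum_{R'\text{ not tight}}\vec M_{S_R,R'}\,\vec d(R').
\]
By feasibility and~\eqref{eq:nc}, every term on the right is nonnegative, so every term is zero.
Hence $\vec a(S_R)=0$, and only tight reactions change $S_R$.
Every tight reaction has a reactant in $Z=\{S_R:R\text{ tight}\}$, so $Z$ is a siphon absent from $\vec a$, and all tight reactions are blocked.
But $\vec w$ uses one of them, a contradiction.
\end{proof}

The theorem follows by applying this bound once in each direction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\vec u$ and $\vec v$ be the total fluxes of paths $\vec a\to\vec b$ and $\vec a\to\vec a'$.
Given a trajectory $\vec x(t)$, $0\le t<T$, starting at $\vec a'$, set
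\[
\vec w(t)=\vec v+\int_0^t\rho(\vec x(s))\,ds,\qquad\text{so that}\qquad \vec x(t)=\vec a+\vec M\vec w(t).
\]
By Lemma~\ref{lem:siphon}, $\vec u$ and all $\vec w(t)$ are feasible.
By Lemma~\ref{lem:bound}, $\vec w(t)\le\vec u$.
As $t\to T$, the nondecreasing vector $\vec w(t)$ therefore converges to some $\vec w^*\le\vec u$, and $\vec x(t)$ converges to the state $\vec c=\vec a+\vec M\vec w^*$.
In particular $T=\infty$, since otherwise the trajectory could be continued from $\vec c$.

If a reaction $R$ were applicable at $\vec c$, its rate would tend to $\rho_R(\vec c)>0$, and $\vec w(t)$ would be unbounded.
So $\vec c$ is static.
Lemma~\ref{lem:bound} now shows that $\vec w^*$ bounds every feasible flux, and in particular $\vec u\le\vec w^*$.
Hence $\vec w^*=\vec u$ and $\vec c=\vec b$.
\end{proof}

\subsection{Time-Dependent and Discontinuous Rate Laws}\label{sec:general}

This subsection is not needed for the proof above.
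It shows that the same two lemmas suffice if ``rate law'' is read more broadly than in Section~\ref{sec:crn}.

For arbitrary rates, conditions (i) and (ii) alone do not force convergence to $\vec b$.
For example, $X\longrightarrow Y$ with rate $e^{-t}x(t)$ satisfies both, but the concentration $x(t)$ of $X$ tends to $x(0)/e$.
The original proof excludes such stalling implicitly~\cite[proof of Lemma~3]{vasic}.
It takes any limit $\vec c$ of a trajectory to be an \emph{equilibrium}, meaning that either $\vec c$ is static or $\vec c\to^1_{\vec z}\vec c$ for some flux vector $\vec z\ne\vec 0$.
With that assumption and (ii), no regularity is required.

\begin{theorem}
In a non-competitive CRN, let $\vec a\to\vec b$ with $\vec b$ static.
Let $\vec x(t)$, $t\ge0$, be any family of states with $\vec a\to\vec x(0)$ and $\vec x(s)\to\vec x(t)$ for all $s\le t$.
Then $\vec x(t)$ converges to a state $\vec c$.
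If $\vec c$ is an equilibrium, then $\vec c=\vec b$.
\end{theorem}

\begin{proof}
Let $\vec u$ be the total flux of a path $\vec a\to\vec b$; it is feasible by Lemma~\ref{lem:siphon}.
Given times $t_1\le t_2\le\cdots$ tending to infinity, concatenate paths $\vec a\to\vec x(t_1)\to\vec x(t_2)\to\cdots$.
The total fluxes up to $\vec x(t_n)$ are nondecreasing, feasible by Lemma~\ref{lem:siphon}, and at most $\vec u$ by Lemma~\ref{lem:bound}.
So they converge to a feasible $\vec w^*\le\vec u$, and $\vec x(t_n)$ converges to $\vec c=\vec a+\vec M\vec w^*$.
Any two such sequences of times merge into a third.
Thus $\vec c$ does not depend on the sequence, and $\vec x(t)$ converges to $\vec c$.

Suppose $\vec c\to^1_{\vec z}\vec c$.
Since $\vec w^*$ uses no blocked reaction, every siphon absent from $\vec a$ is absent from $\vec c$, so $\vec z$ uses no blocked reaction either.
As $\vec M\vec z=\vec 0$, all positive multiples of $\vec z$ are feasible, and Lemma~\ref{lem:bound} forces $\vec z=\vec 0$.
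So if $\vec c$ is an equilibrium, it is static.
Then Lemma~\ref{lem:bound} gives $\vec u\le\vec w^*$, and $\vec c=\vec b$.
\end{proof}

\end{document}
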